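# The vanishing limit of Hessian-driven damping; application to elastic systems under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\ddot u+\alpha\dot u-\operatorname{div}\sigma(u)+\partial j(u)+\nabla\Psi(u)\ni0$ for a vector field $u$ clamped on the boundary of a bounded Lipschitz domain. Here $\sigma$ is a coercive linear elastic stress, $\alpha\ge0$, and $\nabla\Psi$ is Lipschitz. The potential $j:\mathbb R^m\to[0,+\infty]$ is convex and lower semicontinuous, and its domain has nonempty interior. We prove that all finite-energy data give rise to a global weak solution, satisfying the full contact condition and the energy inequality, in two cases.

In the first, the domain is planar, $j$ is arbitrary, and the acoustic tensor splits into blocks of size at most two. This covers anisotropic membranes with three wave speeds, and stacks of them. In the second, the dimension is arbitrary, $\sigma(u)=\nabla u$, and $j$ satisfies a growth condition which holds for indicator functions and for potentials with bounded domain.

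The solutions are limits of the Hessian-damped dynamics of Attouch, Maingé and Redont. Every cluster point is a solution, whatever the relative rates at which damping and penalization are removed. We do not obtain uniqueness or a restitution law for the limit.

**Key words:** Concentration; convex constraint; energy-momentum tensor; Hessian-driven damping; hyperbolic variational inequality; membrane; unilateral mechanics.

**AMS Subject Classification:** 35L87, 35L53, 49J45, 74K15, 74M20.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain, and let $u(t,x)\in\mathbb R^m$ describe an elastic medium clamped along $\partial\Omega$. We consider the inclusion

$$\ddot u+\alpha\dot u-\operatorname{div}\sigma(u)+\partial j(u)+\nabla\Psi(u)\ni0. \tag{1.1}$$

The *elastic* stress $\sigma(u)$ is linear in $\nabla u$. The *driving* forces derive from $\Psi$, and the *contact* forces from the convex function $j$. The model case is the indicator function $j=\delta_K$ of a closed convex set, which confines the medium to a rigid container. The friction coefficient $\alpha$ may be zero.

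Attouch, Maingé and Redont [3], building on [1], showed that constrained dynamics become well posed once the potential force is accompanied by $\beta$ times its time derivative. This Hessian-driven damping turns the problem into a first-order system. They applied it to a viscoelastic membrane over an obstacle. They also proposed to describe rigid impacts by letting $\beta$ tend to zero together with a penalization parameter $\lambda$. Our aim is to show that, for elastic systems, this limit solves (1.1).

Existence without viscoelasticity is classical in finite dimension (Schatzman [25]) and for strings (Amerio-Prouse [2], Schatzman [26], Bamberger-Schatzman [4]; see [12]). It is also known for scalar waves with a constraint on the boundary (Lebeau-Schatzman [22], Kim [20]). For constraints in the interior, Jarušek-Málek-Nečas-Šverák [19] and Bonetti-Rocca-Scala-Schimperna [6] rely on a term $-\Delta\dot u$, which makes the velocities compact. Bonafini-Novaga-Orlandi [5] dispense with that term, but their notion of solution does not require the reaction to vanish away from the obstacle. Campos and Rodrigues [8] reach the same notion by vanishing viscosity. They record the existence of a solution to the variational inequality as open, already for one scalar equation.

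Systems present further difficulties. The reaction has no fixed direction, waves may travel at several speeds, and the fundamental solution changes sign even in plane elasticity. Under the standing assumptions of Section 2, Theorem 2.1 gives convergence of subsequences, hence existence, in two situations:

- $n=2$, with any $j$, when the acoustic tensor splits into blocks of size at most two;
- any $n$ and $m$, when $\sigma(u)=\nabla u$ and $j$ satisfies the growth condition (2.1), which holds for $j=\delta_K$.

We do not prove that the velocities converge strongly. Section 3 shows that it suffices to determine the *sign* of one measure, the defect of the Lagrangian. The two situations then call for different arguments.

In the plane (Section 4), we replace the fundamental solution by a pointwise nonnegative matrix kernel, at the price of a small multiple of the energy. Changes of direction of the reaction produce errors which telescope over the scales. What remains is carried by a one-dimensional set. We remove it by a capacity argument, as Freire-Müller-Struwe [15] do for wave maps.

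In any dimension (Section 5), we use the fact that Hessian-driven damping provides *two* dissipation estimates. Together they bound the divergence of the energy-momentum tensor. After averaging at suitable scales, convexity of $j$ makes the concentrating part of this tensor nonnegative. We then test it with a convex multiplier, in the manner of Morawetz [24], adapted to the set of concentration. The principle that a bound on the divergence forces concentrations to be degenerate comes from De Philippis-Rindler [10]; see also Guerra-Raiţă-Schrecker [17] and Gennaioli-Rindler [16]. Testing nonnegative tensors with solutions of a Monge-Ampère equation is an idea of Serre [27]. We prove the version that we need.

Section 6 gives mechanical applications.

Throughout, $\mathcal H=L^2(\Omega;\mathbb R^m)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $Q=\,]0,T[\,\times\Omega$, $z=(t,x)$ and $d=n+1$. The gradient in $x$ is $\nabla$, and the gradient in $z$ is $D$.

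## 2 Weak solutions and approximate dynamics

### 2.1 Notion of weak solution

We make the following standing assumptions.

**(A1)** $\Omega$ is bounded and Lipschitz. The bilinear form $a(x;\cdot,\cdot)$ on $\mathbb R^{m\times n}$ is symmetric, nonnegative and continuous in $x\in\overline\Omega$. For some $c>0$, $\int_\Omega a(\nabla w,\nabla w)\ge c\|w\|_{H^1}^2$ on $H^1_0(\Omega;\mathbb R^m)$.

**(A2)** $j:\mathbb R^m\to[0,+\infty]$ is convex and lower semicontinuous, and $\operatorname{dom}j$ has nonempty interior.

**(A3)** $\alpha\ge0$, and $\Psi:\mathcal H\to\mathbb R$ has a Lipschitz continuous gradient.

**(A4)** $u_0\in H^1(\Omega;\mathbb R^m)$, $j(u_0)\in L^1(\Omega)$ and $v_0\in\mathcal H$.

The stress and the acoustic tensor are defined by

$$\sigma(u):M=a(\nabla u,M),\qquad b\cdot A(x,\kappa)b'=a(x;b\otimes\kappa,b'\otimes\kappa).$$

As is classical, (A1) implies that $A(x,\kappa)$ is positive definite for $\kappa\ne0$. We shall also assume one of the following conditions.

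**(M)** $n=2$, and for each $x$ the space $\mathbb R^m$ is an orthogonal sum of subspaces of dimension at most two, each invariant under all the matrices $A(x,\kappa)$, $\kappa\in\mathbb R^2$.

**(W)** $\sigma(u)=\nabla u$, and for every $\epsilon>0$ there is $C_\epsilon$ such that

$$j(b)\le\epsilon|\xi|+C_\epsilon(1+|b|^2)\qquad\text{whenever }\xi\in\partial j(b). \tag{2.1}$$

**Remark 2.1** Condition (2.1) is trivial for $j=\delta_K$. It also holds if $\operatorname{dom}j$ is bounded. Indeed, fix an interior point $b_0$ and $0<\epsilon<1$. For $b\in\operatorname{dom}j$, the points $b_\epsilon=b+\epsilon(b_0-b)$ stay in a compact subset of the interior, where $j$ is bounded. Moreover $j(b)\le j(b_\epsilon)+\epsilon|\xi||b-b_0|$.

For $\lambda>0$, let $j_\lambda$ be the Moreau-Yosida regularization of $j$, and put $j_0=j$. Define on $\mathcal H$

$$\phi_\lambda(u)=\int_\Omega\tfrac12a(\nabla u,\nabla u)+j_\lambda(u)\quad\text{if }u-u_0\in H_0^1,\qquad\phi_\lambda(u)=+\infty\quad\text{otherwise}.$$

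These functions are convex and lower semicontinuous. They increase to $\phi:=\phi_0$ as $\lambda\downarrow0$.

**Definition 2.1** *A function $u$ is a weak solution of* (1.1) *with data $(u_0,v_0)$ if $u(0)=u_0$ and the following holds for every $T>0$. First, $u\in W^{1,\infty}(0,T;\mathcal H)$ and $\phi(u)\in L^\infty(0,T)$. Second,*

$$B(w)+\int_Q\big(j(u+w)-j(u)\big)\ge0 \tag{2.2}$$

*for all $w\in H^1(Q;\mathbb R^m)$ vanishing on $]0,T[\,\times\partial\Omega$ and at $t=T$, where*

$$B(w)=\int_Q\Big(-\dot u\cdot\dot w+a(\nabla u,\nabla w)+(\alpha\dot u+\nabla\Psi(u))\cdot w\Big)-\langle v_0,w(0)\rangle .$$

This is the usual hyperbolic variational inequality, and it contains the contact condition. For instance, let $m=1$ and $j=\delta_{[0,+\infty[}$. Then $B$ defines a nonnegative measure on $Q$, the reaction. The choices $w=\pm\varphi u$, with $\varphi\in C_c^\infty(Q)$ and $|\varphi|\le1$, give the complementarity relation $B(\varphi u)=0$.

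### 2.2 Hessian-driven damping and penalization

For $\beta>0$ and $\lambda\ge0$ we consider

$$\begin{cases}\dot u=v-\beta g,\qquad \dot v=F-g,\\ g\in\partial\phi_\lambda(u),\qquad F=-\alpha\dot u-\nabla\Psi(u),\\ u(0)=u_0,\qquad v(0)=v_0.\end{cases} \tag{2.3}$$

Formally, $\ddot u+\beta\dot g+g=F$. In the variables $u$ and $y=(1-\alpha\beta)u-\beta v$, this is system (1.2) of [3] with potential $\phi_\lambda$. It is a Lipschitz perturbation of a subdifferential flow. Hence it has a unique global solution, with $u,v\in H^1(0,T;\mathcal H)$. The function $\phi_\lambda(u)$ is absolutely continuous, with derivative $\langle g,\dot u\rangle$ (see [3, Remark 4.1] and [7, Prop. 3.12, Thm. 3.6, Lemma 3.3]).

We denote this solution by $u_{\beta,\lambda}$. For $\beta=0<\lambda$, we let $u_{0,\lambda}$ be the unique finite-energy solution of the penalized equation, that is, (1.1) with $j_\lambda$ in place of $j$.

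**Theorem 2.1** *Assume* (A1)-(A4), *and either* (M) *or* (W). *Let $\beta_k,\lambda_k\ge0$ tend to zero, with $\beta_k+\lambda_k>0$. Then:*

**(r1)** *a subsequence of $(u_{\beta_k,\lambda_k})$ converges in $C([0,T];\mathcal H)$ for every $T>0$;*

**(r2)** *every such limit $u$ is a weak solution of* (1.1) *with data $(u_0,v_0)$;*

**(r3)** *for almost every $t>0$,*

$$\tfrac12\|\dot u(t)\|^2+(\phi+\Psi)(u(t))+\alpha\int_0^t\|\dot u\|^2\le\tfrac12\|v_0\|^2+(\phi+\Psi)(u_0).$$

The proof occupies Sections 3 to 5.

## 3 Dissipative properties and the defect of the Lagrangian

### 3.1 Two dissipation estimates

Fix $T>0$ and let $0<\beta,\lambda\le1$. For the solution of (2.3), put $\xi=\nabla j_\lambda(u)$ and $\pi=u-\lambda\xi$. Then

$$g=-\operatorname{div}\sigma(u)+\xi,\qquad\xi\in\partial j(\pi),\qquad j_\lambda(u)=j(\pi)+\tfrac\lambda2|\xi|^2,$$

and

$$\dot v-\operatorname{div}\sigma(u)+\xi=F. \tag{3.1}$$

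**Lemma 3.1** *The following bounds are uniform in $\beta,\lambda\in\,]0,1]$.*

a. *$v$, $u$ and $j_\lambda(u)$ are bounded in $L^\infty(0,T;\mathcal H)$, $L^\infty(0,T;H^1)$ and $L^\infty(0,T;L^1)$ respectively, and $\sqrt\beta\,g$ is bounded in $L^2(Q)$. In particular $\|v-\dot u\|_{L^2(Q)}\le C\sqrt\beta$, and $\dot u$, $F$ are bounded in $L^2(Q)$.*

b. *$\sqrt\beta\,\dot u$ is bounded in $L^2_{loc}(]0,T[;H_0^1)$.*

c. *$\xi$ is bounded in $L^1_{loc}(Q)$.*

**Proof:** a. From (2.3),

$$\frac d{dt}\Big(\tfrac12\|v\|^2+\phi_\lambda(u)\Big)+\beta\|g\|^2=\langle F,v\rangle. \tag{3.2}$$

The right side is at most $\frac\beta2\|g\|^2+C(1+\|v\|^2+\|u\|^2)$. Since $\|u\|_{H^1}^2\le C(1+\phi_\lambda(u))$, Gronwall's lemma applies.

b. We argue as in [3, Lemma 3.1], but keep the monotone term. Let $d_h$ be the difference quotient in time. By (A1), $\langle d_hg,d_hu\rangle\ge c\|d_hu\|_{H^1}^2$, so that

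$$\tfrac12\frac d{dt}\|d_hu\|^2+c\beta\|d_hu\|^2_{H^1}\le\langle d_hv,d_hu\rangle .$$

Multiply by $0\le\vartheta\in C_c^1(]0,T[)$, integrate, and let $h\to0$. Using $\dot v=F-g$, we get

$$c\beta\int_0^T\vartheta\|\dot u\|_{H^1}^2\le\int_0^T\vartheta'\Big(\tfrac12\|\dot u\|^2+\phi_\lambda(u)\Big)+\vartheta\langle F,\dot u\rangle .$$

The right side is bounded by a.

c. Suppose that $j\le C$ on the closed ball of center $b_0$ and radius $r$. Then $\xi\cdot(u-b_0)\ge r|\xi|-C$, by convexity of $j_\lambda$ and because $0\le j_\lambda\le j$. Now test (3.1) with $\varphi(u-b_0)$, where $0\le\varphi\in C_c^\infty(Q)$, and use a. •

The regularity given by b justifies the local form of (3.2):

$$\partial_te-\operatorname{div}(\sigma(u)^{\top}\dot u)=F\cdot v-\beta|g|^2,\qquad e:=\tfrac12|v|^2+\tfrac12a(\nabla u,\nabla u)+j_\lambda(u). \tag{3.3}$$

### 3.2 Passing to the limit

By Lemma 3.1-a and Ascoli's theorem, the family $(u_{\beta,\lambda})_{0<\beta,\lambda\le1}$ is relatively compact in $C([0,T];\mathcal H)$.

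It is enough to prove Theorem 2.1 when $\beta_k,\lambda_k>0$. To see this, first fix $\beta>0$ and let $\lambda\to0$. Since $g$ is bounded in $L^2(Q)$, we may pass to the limit in the subgradient inequality, as in the proof of [3, Theorem 4.2]. Uniqueness gives $u_{\beta,\lambda}\to u_{\beta,0}$. Next fix $\lambda>0$ and let $\beta\to0$. Since $\nabla j_\lambda$ is Lipschitz, we may pass to the limit in (3.1), and $u_{\beta,\lambda}\to u_{0,\lambda}$. So a vanishing parameter can be replaced by a positive one, smaller than $1/k$, while changing $u_{\beta_k,\lambda_k}$ by at most $1/k$ in $C([0,k];\mathcal H)$.

From now on $\beta_k,\lambda_k>0$, the index $k$ refers to the corresponding solution, and we extract subsequences freely. Item (r1) follows by a diagonal argument. If $u$ is the limit, then

$$u_k\rightharpoonup u\ \text{ in }H^1(Q),\qquad v_k\overset{*}{\rightharpoonup}\dot u\ \text{ in }L^\infty(0,T;\mathcal H),\qquad\pi_k\to u\ \text{ in }L^2(Q).$$

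Moreover,

$$\int_0^t\langle F_k,v_k\rangle=-\alpha\int_0^t\|\dot u_k\|^2-\Psi(u_k(t))+\Psi(u_0)+O(\sqrt{\beta_k}).$$

Hence (3.2) and lower semicontinuity give (r3), together with the regularity required in Definition 2.1.

It remains to prove (2.2). Put $w_k=u_k-u$. We define the *defect of the Lagrangian* as the weak-$*$ limit, among measures on $\overline Q$,

$$\ell=\lim_k\Big(|\dot w_k|^2-a(\nabla w_k,\nabla w_k)-\lambda_k|\xi_k|^2\Big). \tag{3.4}$$

These densities are bounded in $L^\infty(0,T;L^1)$, up to terms tending to zero in $L^1(Q)$. So $|\ell|$ gives no mass to $\{t=0\}$ or $\{t=T\}$.

We say that a compact set has *zero capacity* if there are smooth functions with values in $[0,1]$, equal to $1$ on that set, with arbitrarily small norm in $H^1(\mathbb R^d)$.

**Proposition 3.1** *Suppose that there are compact sets $\Sigma_i\subset Q$ of zero capacity such that $\ell^+(Q\setminus\Sigma_i)\to0$. Then* (2.2) *holds.*

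**Proof:** Let $w$ be a test function. We may suppose that $j(u+w)\in L^1(Q)$. Let $\varphi\ge0$ be Lipschitz on $\overline Q$ and vanish near the lateral boundary. We test (3.1) with $\varphi(w-w_k)$. The reaction term satisfies

$$\xi_k\cdot(w-w_k)=\xi_k\cdot(u+w-\pi_k)-\lambda_k|\xi_k|^2\le j(u+w)-j(\pi_k)-\lambda_k|\xi_k|^2 .$$

The other terms containing $w$ converge to $B(\varphi w)$. Since $w_k\to0$ in $C([0,T];\mathcal H)$, the other terms containing $w_k$ add up to

$$\int_Q\varphi\big(v_k\cdot\dot w_k-a(\nabla u_k,\nabla w_k)\big)+o(1)=\int_Q\varphi\big(|\dot w_k|^2-a(\nabla w_k,\nabla w_k)\big)+o(1).$$

Fatou's lemma for $j(\pi_k)$ now yields

$$B(\varphi w)+\int_Q\varphi\,\big(j(u+w)-j(u)\big)+\int_Q\varphi\,d\ell^+\ge0. \tag{3.5}$$

Suppose first that $w$ is bounded. Choose smooth $\chi_i$ with values in $[0,1]$, equal to $1$ on $\Sigma_i$ and tending to zero in $H^1$. Apply (3.5) to $\varphi(1-\chi_i)$. Since $\varphi(1-\chi_i)w\to\varphi w$ in $H^1(Q)$, we obtain (3.5) without its last integral. Then take $\varphi_i=\min\{1,(i\operatorname{dist}(x,\partial\Omega)-1)^+\}$. By Hardy's inequality $\varphi_iw\to w$ in $H^1(Q)$, and (2.2) follows.

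For general $w$, apply this to $\theta_Rw$, where $\theta_R=\min\{1,R/|w|\}$. Convexity gives $j(u+\theta_Rw)-j(u)\le\theta_R(j(u+w)-j(u))$, and $\theta_Rw\to w$ in $H^1(Q)$ as $R\to\infty$. •

## 4 Planar systems with several wave speeds

In this section (M) holds, so $d=3$. For $x_0\in\Omega$ and $\zeta=(\tau,\kappa)\in\mathbb R^3$, we put

$$P(\zeta)=A(x_0,\kappa)-\tau^2I .$$

This is the symbol of the operator $L_0$ obtained by freezing the coefficients of $\partial_t^2-\operatorname{div}\sigma$ at $x_0$.

### 4.1 A nonnegative kernel

**Lemma 4.1** *Let $\mathcal C$ be a great circle of $S^2$. Then $\det P$ has finitely many zeros on $\mathcal C$. For each $b\in\mathbb R^m$, either $\int_{\mathcal C}|P^{-1}b|^2=+\infty$, or $b\cdot P^{-1}b\ge0$ almost everywhere on $\mathcal C$.*

**Proof:** The circle contains a vector $\zeta_1=(0,\kappa)$, and $P(\zeta_1)$ is positive definite. Take $\zeta_2\in\mathcal C$ orthogonal to $\zeta_1$. By homogeneity we may study $R(s)=P(s\zeta_1+\zeta_2)$ for $s\in\mathbb R$. This is a quadratic polynomial with positive definite leading coefficient, which proves the first claim.

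If the rational function $R^{-1}b$ has a real pole, the integral diverges. Suppose that it has none. By (M), we may consider a single block on which $b\ne0$. If $\det R$ has no real zero, then $R(s)$ is positive definite for all $s$, and we are done. This is necessarily the case for a block of size one.

In the remaining case the block has size two. After a rotation and a normalization, $b=(1,0)$, so that $b\cdot R^{-1}b=R_{22}/\det R$. The quartic $\det R$ has at least two real zeros, counted with multiplicity. All of them must cancel against the quadratic $R_{22}$. Hence $R_{22}/\det R$ is the reciprocal of a quadratic with positive leading coefficient and no real zero. It is therefore positive. •

**Lemma 4.2** *For every $\epsilon>0$ there is an even, smooth, compactly supported function $G$ on $\mathbb R^3$, whose values are nonnegative symmetric matrices, such that*

$$\Gamma(\zeta):=\int_0^\infty\widehat G(\sqrt s\,\zeta)\,e^{-2s|\zeta|^2}ds\qquad\text{satisfies}\qquad P\,\Gamma P\le P+3\epsilon|\zeta|^2I\quad(\zeta\ne0). \tag{4.1}$$

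**Proof:** Put $f_N(s)=\min\{N,(s+\epsilon)/s^2\}$, with $f_N(0)=N$. These functions are continuous, bounded below by $-1/(4\epsilon)$, and nondecreasing in $N$. They satisfy $s^2f_N(s)\le s+\epsilon$.

For unit vectors $z\in\mathbb R^3$ and $b\in\mathbb R^m$, monotone convergence gives

$$\int_{S^2\cap z^\perp}b\cdot f_N(P)b\ \nearrow\ \int_{S^2\cap z^\perp}\big(b\cdot P^{-1}b+\epsilon|P^{-1}b|^2\big).$$

By Lemma 4.1 the limit belongs to $]0,+\infty]$. The left side is continuous in $(z,b)$. By compactness, there is $N$ for which it is positive for all $(z,b)$.

Approximate $f_N(P)$ uniformly on $S^2$ by a smooth even symmetric matrix function $\Gamma_0$. We may arrange that $P\Gamma_0P\le P+2\epsilon I$ on $S^2$, and that the integral of $\Gamma_0$ over every great circle is positive definite. Extend $\Gamma_0$ to be homogeneous of degree $-2$. By a classical formula (see [21, Ch. 3]), its inverse Fourier transform is

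$$G_0(z)=\frac1{8\pi^2|z|}\int_{S^2\cap z^\perp}\Gamma_0 .$$

Thus $G_0$ is even, smooth and positive definite away from the origin, and homogeneous of degree $-1$.

Choose a radial function $0\le\chi\in C_c^\infty(\mathbb R^3\setminus\{0\})$ with $\int_0^\infty\chi(z/\sqrt s)\,ds/s=1$, and put $G_1=\chi G_0$. The transform of $\chi(\cdot/\sqrt s)G_0$ is $s\widehat G_1(\sqrt s\,\cdot)$. Hence

$$\Gamma_0(\zeta)=\int_0^\infty\widehat G_1(\sqrt s\,\zeta)\,ds,$$

and this integral converges absolutely for $\zeta\ne0$. Now take $G=\chi(\cdot/\sqrt L)G_0$. Then

$$\Gamma(\zeta)=\int_0^\infty\widehat G_1(\sqrt s\,\zeta)\,e^{-2s|\zeta|^2/L}ds .$$

This tends to $\Gamma_0$ uniformly on $S^2$ as $L\to\infty$. By homogeneity, (4.1) holds for $L$ large. •

### 4.2 Reactions of variable direction

Let $\gamma_s$ be the heat kernel of $\mathbb R^3$, and let $G^{(s)}(z)=s^{-1/2}G(z/\sqrt s)$. For $0<s_0\le1$ and $\mu\in H^{-1}(\mathbb R^3;\mathbb R^m)$, put $\mu^s=\gamma_s*\mu$ and

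$$\mathcal B(\mu)=\int_0^{s_0}\Big(\int_{\mathbb R^3}\mu^s\cdot(G^{(s)}*\mu^s)\Big)\frac{ds}s .$$

The symbol $\Gamma^{s_0}$ of this quadratic form is the integral in (4.1), restricted to $s<s_0$. It is bounded by $C_G(1+|\zeta|^2)^{-1}$. So $\mathcal B$ is bounded on $H^{-1}$, uniformly in $s_0$.

If $\mu$ is a nonnegative measure times a fixed vector, then $\mathcal B(\mu)\ge0$. The next lemma handles variable directions.

**Lemma 4.3** *If $\mu\in H^{-1}$ is a finite vector measure, then*

$$\mathcal B(\mu)\ge-C_G\,|\mu|(\mathbb R^3)\sup_{0<s<s_0}s\|\mu^s\|_\infty .$$

**Proof:** Let $M$ be a nonnegative symmetric matrix. For unit vectors $b,b'$ we have $b\cdot Mb'\ge-\frac12(b-b')\cdot M(b-b')$. By homogeneity, for all vectors,

$$b\cdot Mb'\ge-|M|\,\big(|b||b'|-b\cdot b'\big).$$

Since $G$ has compact support, $|G^{(s)}|\le C_G\,s\,\gamma_{2s}$. Therefore

$$\begin{aligned}\int\mu^s\cdot(G^{(s)}*\mu^s)&\ge-C_G\,s\iint\gamma_{2s}(z-z')\big(|\mu^s(z)||\mu^s(z')|-\mu^s(z)\cdot\mu^s(z')\big)\,dz\,dz'\\&=-C_G\,s\int\Big((\gamma_s*|\mu^s|)^2-|\mu^{2s}|^2\Big)\\&\ge-2C_G\,s\|\mu^s\|_\infty\big(\|\mu^s\|_{L^1}-\|\mu^{2s}\|_{L^1}\big).\end{aligned}$$

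The last step uses $|\mu^{2s}|\le\gamma_s*|\mu^s|\le\|\mu^s\|_\infty$. The function $f(s)=\|\mu^s\|_{L^1}$ is nonincreasing and at most $|\mu|(\mathbb R^3)$. Hence $\int_0^\infty(f(s)-f(2s))\,ds/s\le|\mu|(\mathbb R^3)\log2$, which concludes the proof. •

### 4.3 Sign of the defect

**Proposition 4.1** *Under* (M), *the hypothesis of Proposition 3.1 is satisfied.*

**Proof:** (a) *The singular set.* Put $S_k=(v_k-\dot u,\,-\sigma(w_k))$, and let $\operatorname{Div}$ denote the divergence in $z$. By (3.1) and Lemma 3.1-c, the distributions $\operatorname{Div}S_k$ are measures, locally bounded uniformly in $k$. We may thus define Radon measures on $Q$ by

$$\mathsf m=\lim_k\big(e_k+|\dot u_k|^2+|F_k|^2\big),\qquad\mathsf n=\lim_k\big(|Dw_k|^2+|\operatorname{Div}S_k|\big).$$

Let $\Sigma$ be the Borel set of points $z\in Q$ where $\limsup_{r\to0}\mathsf m(B(z,r))/r>0$. It has $\sigma$-finite one-dimensional Hausdorff measure [23, Thm. 6.9]. In $\mathbb R^3$, compact sets of finite one-dimensional measure have zero capacity [11, §4.7]. By inner regularity, it suffices to prove that $\ell^+(Q\setminus\Sigma)=0$.

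Fix $z_0=(t_0,x_0)\in Q\setminus\Sigma$ and put $Z_r=\,]t_0-r,t_0+r[\,\times B(x_0,r)$. Multiply (3.3) by a cutoff between $B(x_0,r)$ and $B(x_0,2r)$. Integrate from $t'$ to $t$, and average over $t'\in\,]t_0-2r,t_0-r[$. Since $|\sigma(u_k)|^2\le Ce_k$, we find for small $r$

$$\limsup_k\sup_{|t-t_0|<r}\int_{B(x_0,r)}e_k(t)\le\frac Cr\,\mathsf m(\overline Z_{2r}).$$

The right side tends to zero with $r$. The resulting bounds on $v_k$ and $\sigma(u_k)$ pass to their weak limits. So, for each $\delta\in\,]0,1[$, there is a cylinder $Z=Z_r\Subset Q$ such that, for large $k$,

$$\|S_k\|_{L^\infty_tL^2_x(Z)}\le\delta,\qquad\sup_Z|a-a(x_0)|\le\delta. \tag{4.2}$$

(b) *The local inequality.* Given $\epsilon>0$, take $G$ from Lemma 4.2. Let $\varphi\in C_c^\infty(Z)$ with $0\le\varphi\le1$, and put

$$\mu_k=\varphi\operatorname{Div}S_k=\operatorname{Div}(\varphi S_k)-S_kD\varphi .$$

Because $n=2$, the norms of $\gamma_s$ and $D\gamma_s$ in $L^1_tL^2_x$ are $Cs^{-1/2}$ and $Cs^{-1}$. By (4.2),

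$$s\|\mu_k^s\|_\infty\le C\delta\,\big(1+\sqrt s\,\|D\varphi\|_\infty\big).$$

Choose $s_0\le1$ with $\sqrt{s_0}\,\|D\varphi\|_\infty\le1$. Lemma 4.3 gives

$$\liminf_k\mathcal B(\mu_k)\ge-C_G\,\delta\int\varphi\,d\mathsf n. \tag{4.3}$$

Here and below, $C_G$ does not depend on $\delta$, $Z$ or $\varphi$.

Next, $w_k$ and $v_k-\dot u_k$ tend to zero in $L^2$, and $S_kD\varphi$ tends to zero in $H^{-1}$. With (4.2), this gives

$$\|\mu_k-L_0(\varphi w_k)\|_{H^{-1}}\le C\delta\|\varphi Dw_k\|_{L^2}+o(1).$$

The symbol $P(\Gamma-\Gamma^{s_0})P$ is bounded, so its contribution on $\varphi w_k$ is $o(1)$. Plancherel's theorem, (4.1) and the boundedness of $\mathcal B$ on $H^{-1}$ then yield

$$\mathcal B(\mu_k)\le\int\varphi^2\big(a(\nabla w_k,\nabla w_k)-|\dot w_k|^2\big)+(3\epsilon+C_G\delta)\int\varphi^2|Dw_k|^2+o(1).$$

Together with (3.4) and (4.3), this proves

$$\int\varphi^2\,d\ell\le(3\epsilon+C_G\delta)\int\varphi\,d\mathsf n .$$

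(c) *Conclusion.* The kernel $G$ depends only on $x_0$ and $\epsilon$, so we may choose $\delta$ with $C_G\delta\le\epsilon$. Let $\varphi$ increase to the characteristic function of an arbitrary open subset of $Z$. By regularity of the measures, $\ell\le4\epsilon\,\mathsf n$ on $Z$. Thus, for every $\epsilon>0$, we have $\ell^+\le4\epsilon\,\mathsf n$ on an open set containing $Q\setminus\Sigma$. Hence $\ell^+(Q\setminus\Sigma)=0$. •

This proves Theorem 2.1 under (M).

## 5 Systems with one wave speed in any dimension

In this section (W) holds. By (2.1), Lemma 3.1-c and the convergence of $\pi_k$ in $L^2$,

$$j(\pi_k)\ \text{ is equi-integrable on compact subsets of }Q. \tag{5.1}$$

### 5.1 The energy-momentum tensor

We number the coordinates of $z$ from $0$ to $n$, and put $\eta=\operatorname{diag}(-1,1,\dots,1)$. Define

$$p_k=\tfrac12\big(|\dot u_k|^2-|\nabla u_k|^2-\lambda_k|\xi_k|^2\big),\qquad N_k=\eta\,(Du_k)^{\top}Du_k\,\eta,$$

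$$\mathsf T_k=N_k+(p_k-j(\pi_k))\,\eta .$$

All three are bounded in $L^1(Q)$, and $N_k\ge0$. By (3.4),

$$2p_k\overset{*}{\rightharpoonup}|\dot u|^2-|\nabla u|^2+\ell. \tag{5.2}$$

**Lemma 5.1** *Let $Q'\subset Q$ be compact. For all Lipschitz vector fields $Y$ supported in $Q'$,*

$$\Big|\int\mathsf T_k:DY\Big|\le C_{Q'}\Big(\|Y\|_\infty+\sqrt{\beta_k}\,\|DY\|_\infty\Big).$$

**Proof:** We omit the index $k$. Since $\Delta u\in L^2(Q)$, we have $u\in L^2(0,T;H^2_{loc})$. Using also Lemma 3.1-b, we compute for $1\le i\le n$

$$\sum_{l=1}^n\partial_l\mathsf T_{il}=\dot u\cdot\partial_i\dot u-g\cdot\partial_iu .$$

With (2.3), this gives

$$\partial_t(-v\cdot\partial_iu)+\sum_{l=1}^n\partial_l\mathsf T_{il}=-F\cdot\partial_iu-\beta g\cdot\partial_i\dot u .$$

Identity (3.3) reads

$$\partial_te+\sum_{l=1}^n\partial_l\mathsf T_{0l}=F\cdot v-\beta|g|^2 .$$

Both right sides are bounded in $L^1(Q')$. For the term $\beta g\cdot\partial_i\dot u$, this uses the two dissipation estimates of Lemma 3.1 together. Finally, $e$ and $-v\cdot\partial_iu$ differ from $\mathsf T_{00}$ and $\mathsf T_{i0}$ by $O(\sqrt\beta)$ in $L^1$. •

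**Lemma 5.2** *Let $N\ge0$ be a symmetric $d\times d$ matrix, and let $2p\le N_{00}-\sum_{i\ge1}N_{ii}$. Then, with the convention $0/0=0$,*

$$N+p\,\eta\ge\Big(\frac{(p^+)^2}{\operatorname{tr}N}-p^-\Big)I .$$

**Proof:** The case $p\le0$ is clear. Let $p>0$, let $\nu\in\mathbb R^n$ be a unit vector, and put $b=(0,\nu)\cdot N(0,\nu)$. Then $0\le b\le N_{00}-2p$. By the Cauchy-Schwarz inequality, the value of the form $N+p\eta$ at $(s,r\nu)$ is at least

$$(N_{00}-p)s^2-2\sqrt{N_{00}b}\,|s||r|+(b+p)r^2 .$$

This binary form has determinant $p(N_{00}-p-b)\ge p^2$. Its trace is positive and at most $\operatorname{tr}N$. So its least eigenvalue is at least $p^2/\operatorname{tr}N$. •

### 5.2 A convex multiplier adapted to a small set

We recall some facts from [18, Ch. 1]. The Monge-Ampère measure of a convex function $V$ is $E\mapsto|\partial V(E)|$. It is weakly continuous under uniform convergence. Every finite Borel measure $\nu\ge0$ on an open ball $O$ is the Monge-Ampère measure of a unique convex $V\in C(\overline O)$ vanishing on $\partial O$. This function satisfies $|V(x)|^d\le C_O\,\nu(O)\operatorname{dist}(x,\partial O)$.

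**Lemma 5.3** *Let $E_k\subset Q$ be Borel sets with $|E_k|\to0$. For large $k$ there are convex functions $\psi_k\in C^{1,1}(\mathbb R^d)$ such that*

$$0\le D^2\psi_k\le I,\qquad\operatorname{tr}D^2\psi_k\ge\tfrac12\ \text{ a.e. on }E_k,\qquad D\psi_k\to0\ \text{ uniformly on }Q .$$

**Proof:** Fix an open ball $O\supset\overline Q$ and write $E=E_k$. Let $\mathcal K$ be the set of convex functions $V$ on $\overline O$ with

$$-\big(C_O|E|\operatorname{dist}(\cdot,\partial O)\big)^{1/d}\le V\le0 .$$

It is a compact convex subset of $C(\overline O)$. Extend $V\in\mathcal K$ by $+\infty$. The resolvent $J=(I+\partial V)^{-1}$ is $1$-Lipschitz, so it does not increase Lebesgue measure. Hence, for Borel functions $f$,

$$\int_O|f(x+DV(x))|\,dx\le\|f\|_{L^1(\mathbb R^d)}. \tag{5.3}$$

Let $\mathcal S(V)$ be the convex function vanishing on $\partial O$ whose Monge-Ampère measure is $1_E(x+DV(x))\,dx$. By (5.3), $\mathcal S$ maps $\mathcal K$ into itself.

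The map $\mathcal S$ is continuous. Indeed, if $V_i\to V$ uniformly, then $DV_i\to DV$ almost everywhere. Approximating $1_E$ in $L^1$ by bounded continuous functions and using (5.3), we see that the densities converge in $L^1(O)$. Compactness of $\mathcal K$ and uniqueness then give $\mathcal S(V_i)\to\mathcal S(V)$. Schauder's theorem provides a fixed point $V$.

Let $\psi$ be the Moreau-Yosida regularization of $V$ of index $1$. Then $D\psi=I-J$ and $0\le D^2\psi\le I$. For $z\in Q$,

$$\tfrac12|D\psi(z)|^2\le V(z)-V(Jz)\le C|E|^{1/d} .$$

In particular, $J(E)\subset O$ for large $k$.

Suppose that $\operatorname{tr}D^2\psi<\frac12$ on a compact set $E'\subset E$ of positive measure, at whose points $J$ is differentiable. On $E'$ we have

$$\det D^2\psi<2^{-d}<\det DJ .$$

For $z\in E'$, the map $J$ is constant on the convex set $Jz+\partial V(Jz)$, which contains $z$. Since $DJ(z)$ is invertible, this set reduces to $\{z\}$. Thus $J$ is injective on $E'$, and $\partial V(Jz)=\{D\psi(z)\}$. In particular the density $1_E(x+DV(x))$ equals $1$ on $J(E')$. The area formula gives

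$$|J(E')|=|\partial V(J(E'))|=|D\psi(E')|\le\int_{E'}\det D^2\psi<\int_{E'}\det DJ=|J(E')|,$$

a contradiction. •

### 5.3 Sign of the defect

**Proposition 5.1** *Under* (W), *$\ell\le0$ in $Q$.*

**Proof:** Fix $0\le\varphi\in C_c^\infty(Q)$ and a compact neighbourhood $Q'\subset Q$ of its support.

(a) *The set of concentration.* Put

$$h_k=|Du_k|+|v_k|+|F_k|+\sqrt{\lambda_k}\,|\xi_k|,$$

extended by zero outside $Q$. This sequence is bounded in $L^2$. Let $q=2d/(d+1)<2$ and $H_k=(\mathcal Mh_k^q)^{1/q}$, where $\mathcal M$ is the Hardy-Littlewood maximal operator. Then $H_k$ is bounded in $L^2(\mathbb R^d)$, and uniformly bounded outside a fixed ball.

By the decomposition lemma in $L^1$ [13, Ch. 2], along a subsequence there are $M_k\to\infty$ such that $\min\{H_k,M_k\}^2$ is equi-integrable. The open sets $U_k=\{H_k>M_k\}$ have measure tending to zero. Since $h_k\le H_k$ almost everywhere, it follows that

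$$M_k^2|U_k|\to0,\qquad h_k^2\,1_{U_k^c}\ \text{ is equi-integrable}. \tag{5.4}$$

(b) *Outside $U_k$.* This step is a div-curl argument by truncation, as in [9]. By [14, Lemma 1.2], along a subsequence there are $\tilde w_k\in H^1(Q;\mathbb R^m)$ such that $|D\tilde w_k|^2$ is equi-integrable and $|\{\tilde w_k\ne w_k\}|\to0$. Since $w_k\to0$ in measure, we may truncate $\tilde w_k$ at heights tending slowly to zero. This keeps both properties and ensures $\|\tilde w_k\|_\infty\to0$. By Vitali's theorem,

$$D\tilde w_k-1_{U_k^c}Dw_k\to0\quad\text{in }L^2(Q).$$

Test (3.1) with $\varphi\tilde w_k$. The reaction term tends to zero by Lemma 3.1-c, so

$$\int_{U_k^c}\varphi\,\big(\dot u_k\cdot\dot w_k-\nabla u_k:\nabla w_k\big)\to0 .$$

Since $1_{U_k^c}Du_k\rightharpoonup Du$ in $L^2$, we deduce

$$\int_{U_k^c}\varphi\,\big(|\dot u_k|^2-|\nabla u_k|^2\big)\to\int\varphi\,\big(|\dot u|^2-|\nabla u|^2\big).$$

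With (5.2), this gives

$$\int\varphi\,d\ell\le2\limsup_k\int_{U_k}\varphi\,p_k. \tag{5.5}$$

(c) *Averaging inside $U_k$.* Fix $0<\epsilon<\frac12$ and a smooth probability density $\theta$ supported in the unit ball. Put $\rho_k=\epsilon\operatorname{dist}(\cdot,U_k^c)$ and

$$\overline f(z)=\int f(\Lambda_yz)\,\theta(y)\,dy,\qquad\Lambda_yz=z+\rho_k(z)y .$$

For $|y|\le1$, the map $\Lambda_y$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ with $|D\Lambda_y-I|\le\epsilon$. It fixes $U_k^c$ pointwise and preserves $U_k$. Moreover $\sup\rho_k\to0$, because $|U_k|\to0$. A change of variables gives $\|\overline f\|_{L^1}\le2\|f\|_{L^1}$ and, using (5.1),

$$\int_{U_k}\varphi\,\overline{p_k}=\int_{U_k}\varphi\,p_k+O(\epsilon)+o(1),\qquad\int_{U_k}\varphi\,\overline{j(\pi_k)}\to0. \tag{5.6}$$

Here $O(\epsilon)$ is uniform in $k$, and $o(1)$ refers to $k\to\infty$ with $\epsilon$ fixed.

Let $\psi_k$ be given by Lemma 5.3 for $E_k=U_k\cap Q$, and put $X_k=\varphi D\psi_k$. These fields are uniformly Lipschitz and tend uniformly to zero. The same change of variables gives

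$$\int\overline{\mathsf T_k}:DX_k=\int\Big(\int\mathsf T_k:D(X_k\circ\Lambda_y^{-1})\Big)\theta(y)\,dy+O(\epsilon).$$

By Lemma 5.1, the inner integral tends to zero uniformly in $y$. Hence

$$\int\varphi\,\overline{\mathsf T_k}:D^2\psi_k=O(\epsilon)+o(1).$$

On $U_k^c$ we have $\overline{\mathsf T_k}=\mathsf T_k$, and $\mathsf T_k1_{U_k^c}$ is equi-integrable on $Q'$ by (5.1) and (5.4). The matrices $\varphi D^2\psi_k\ge0$ are bounded. They tend to zero in $L^1$, since $\int\varphi\operatorname{tr}D^2\psi_k=-\int D\varphi\cdot D\psi_k$. So $U_k^c$ contributes $o(1)$ to the last integral. With (5.6), we obtain

$$\int_{U_k}\varphi\,\big(\overline{N_k}+\overline{p_k}\,\eta\big):D^2\psi_k=O(\epsilon)+o(1). \tag{5.7}$$

(d) *The averaged Lagrangian is almost nonnegative.* Let $z\in U_k\cap\operatorname{supp}\varphi$, $\rho=\rho_k(z)$ and $O=B(z,\rho)$. For large $k$, $O\subset Q'$ and $\rho\le1$. Write $\theta_O=\rho^{-d}\theta((\cdot-z)/\rho)$ and $[f]=\int\theta_Of=\overline f(z)$.

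Test (3.1) with $\theta_O(u_k-[u_k])$. This gives

$$\big[v_k\cdot\dot u_k-|\nabla u_k|^2\big]\ge\big[\xi_k\cdot(u_k-[u_k])\big]-\frac C{\rho|O|}\int_Oh_k\,|u_k-[u_k]| .$$

Since $u_k=\pi_k+\lambda_k\xi_k$ and $\xi_k\in\partial j(\pi_k)$, Jensen's inequality yields

$$\begin{aligned}\big[\xi_k\cdot(u_k-[u_k])\big]&\ge[j(\pi_k)]-j([\pi_k])+\lambda_k[|\xi_k|^2]-\lambda_k|[\xi_k]|^2\\&\ge\lambda_k[|\xi_k|^2]-[h_k]^2 .\end{aligned}$$

The Sobolev exponent of $q$ is $2d/(d-1)$, which is also its Hölder conjugate. The Sobolev-Poincaré inequality therefore gives

$$2[p_k]\ge-C\Big(\frac1{|O|}\int_Oh_k^q\Big)^{2/q}-\big[\,|v_k-\dot u_k||\dot u_k|\,\big].$$

The ball $O$ lies in a ball of radius $2\rho/\epsilon$ centered at a point of $U_k^c$. So the average of $h_k^q$ over $O$ is at most $(2/\epsilon)^dM_k^q$. Integrating in $z$ and using (5.4), we find

$$\int_{U_k}\varphi\,(\overline{p_k})^-\le C_\epsilon M_k^2|U_k|+C\sqrt{\beta_k}\to0. \tag{5.8}$$

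(e) *Conclusion.* The pair $(\overline{N_k},\overline{p_k})$ satisfies the hypothesis of Lemma 5.2, which is preserved by averaging. On $U_k\cap Q$ we have $\frac12\le\operatorname{tr}D^2\psi_k\le d$. So (5.7) and (5.8) give

$$\int_{U_k}\varphi\,\frac{((\overline{p_k})^+)^2}{\operatorname{tr}\overline{N_k}}\le C\epsilon+o(1).$$

Since $\operatorname{tr}\overline{N_k}$ is bounded in $L^1$, the Cauchy-Schwarz inequality yields

$$\limsup_k\int_{U_k}\varphi\,(\overline{p_k})^+\le C\sqrt\epsilon .$$

By (5.5) and (5.6), $\int\varphi\,d\ell\le C\sqrt\epsilon$, with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ ends the proof. •

Proposition 3.1 now applies with $\Sigma_i=\emptyset$. This completes the proof of Theorem 2.1.

## 6 Applications to unilateral mechanics

A constraint $u+\chi\in K$, with $\chi\in H^1$ and $\operatorname{div}\sigma(\chi)\in L^2$, reduces to the setting above. One takes $u+\chi$ as the unknown and includes the extra force in $\Psi$.

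**A membrane in a convex container.** Let $n=2$ and $m=3$. Write $u=(u',u_3)$ for the tangential and transverse displacements of a flat prestressed membrane, and $\varepsilon(u')$ for the symmetric gradient. Take

$$a(\nabla u,\nabla u)=\mathbb C(x)\varepsilon(u'):\varepsilon(u')+\sum_{i=1}^3S(x)\nabla u_i\cdot\nabla u_i .$$

The elasticity tensor $\mathbb C\ge0$ may be anisotropic, the prestress $S$ is uniformly positive definite, and both are Lipschitz. The acoustic tensor has blocks of sizes two and one, so (M) holds.

Let $K\subset\mathbb R^3$ be any closed convex set with nonempty interior. The constraint $(x,0)+u(t,x)\in K$ couples the three kinds of waves. Theorem 2.1 provides a global motion for all admissible finite-energy data. The container may have edges and corners.

**Stacks of membranes.** Consider $m$ parallel planar membranes with different constant densities and tensions, subject to $u_1\le\dots\le u_m$. Rescaling each component normalizes the masses and leaves the acoustic tensor diagonal. Again (M) holds.

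**Waves in any dimension.** Under (W), Theorem 2.1 solves $\ddot u-\Delta u+\partial\delta_K(u)\ni0$ for every closed convex set $K\subset\mathbb R^m$ with nonempty interior. It also applies to singular convex potentials with bounded domain, such as the mixing entropy on a simplex. For $m=1$, it identifies every cluster point, as $\beta\to0$, of the membrane model of [3, Section 5] as a solution of the obstacle problem without viscoelastic damping.

**Remark 6.1** Theorem 2.1 includes the exact constraint $\lambda=0$, the classical penalty method $\beta=0$, and the scaling $\beta=2\epsilon\sqrt\lambda$ which [3, Section 6] associates with a restitution coefficient. Inequality (2.2) does not distinguish between restitution laws, and we do not determine which law a given limit obeys. The proofs also leave out systems with several wave speeds in dimension $n\ge3$, and contact along a free boundary, as in the Signorini problem of elastodynamics.
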